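# A Short Proof that Agony-Bounded Partitioning is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal analysis of social influence proposed by Bonchi, Gullo, Mishra and Ramazzotti begins by splitting a database of propagation traces into few groups, each with a nearly acyclic union. Their main theorem states that this task, Agony-bounded Partitioning, is NP-hard. We prove the theorem in a few lines. Each vertex of a graph becomes a trace in which that vertex informs its neighbors and one common listener. The feasible partitions are then exactly the proper colorings of the graph. The proof uses only the definition of agony and the hardness of graph coloring. Small variations give hardness for fixed parameters and hardness of approximation.

## 1 Introduction

Who influences whom in a social network depends on the topic, so the traces left by different items may order the same users in conflicting ways. Bonchi et al. [2] therefore group the traces before learning any causal structure. They measure the conflict within a group by the *agony* [7] of its union graph, and seek the fewest groups that are connected, bounded in size and low in agony. Their Theorem 1 states that this problem is NP-hard.

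**Challenges and contributions.** The argument in [2] starts from Set Cover with $n$ elements and $m$ sets. It has to make agony express that *some* set contains *all* the elements of a group. To do so, it lays out $m$ cycles of length $n+2$, gives each element a fragment of every cycle, and sets the threshold to $m(n+2)-1$. It must then determine which cycles a group completes, compute their agony, and convert between covers and partitions.

These steps become unnecessary if one starts from coloring. A color class is invalid because of a single pair of vertices, and agony detects such a pair through two opposite arcs. Our contributions are as follows.

- We prove the theorem of [2] with threshold 1, using only stars as traces. As intended in [2], the hardness comes from the agony constraint alone.
- We adapt the construction to every fixed threshold and every fixed size bound of at least 3. When the size bound is part of the input, we show that the optimum for $n$ traces is NP-hard to approximate within $n^{1-\varepsilon}$.

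Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the problem and contains the entire proof. Section 5 gives the extensions, and Section 6 concludes.

## 2 Related Work

Gupte et al. [7] introduce agony and compute it in polynomial time, and Tatti [10] gives a faster algorithm. Breitkopf et al. [3] study the complexity of a temporal variant, in which the rank of a node may change over time. For the partitioning problem, the only earlier hardness argument we know is that of Bonchi et al. [2].

The closest other work is in choice theory. Kalai et al. [8] ask how many linear orders are needed to explain a collection of choices from menus. A choice can be drawn as a star pointing from the chosen item to the rejected ones, so their question is a zero-agony analogue of the present one, without size or connectivity constraints. Apesteguia and Ballester [1] recast it as a graph problem and prove it NP-complete. Demuynck [4] shows that it is hard already for two orders.

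The ingredients of our reduction are standard. Replacing an edge by two opposite arcs appears in Karp's reduction to Feedback Node Set [9], and is used for a variant of agony in [3]. Two stars that point at each other's centers form the basic inconsistency of choice theory. Our contribution is to observe that these ingredients, with one shared node, suffice for the theorem of [2]. We use no result about agony or choice.

## 3 Preliminaries

**Input data.** The input is a set $\mathbb D$ of directed acyclic graphs (DAGs). In [2] each DAG is the *trace* of an item in a directed social graph. Its nodes are the users at which the item is observed, and its arcs are the social arcs $(u,v)$ such that the item is observed at $u$ strictly before $v$. A *group* is a nonempty subset $\mathcal D\subseteq\mathbb D$, and $G(\mathcal D)$ is the union of its members. The dummy source used in [2] is excluded from union graphs, so we omit it.

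**Hierarchical structure.** The *agony* of a directed graph $G=(V,A)$ is

$$
a(G)=\min_{r:V\to\mathbb N}\ \sum_{(u,v)\in A}\max\{r(u)-r(v)+1,\,0\}.
$$

We call $r$ a *ranking*, and each summand the *cost* of its arc. An arc $(u,v)$ with $r(u)<r(v)$ costs nothing.

## 4 Problem Statement

**Problem 1 (Agony-bounded Partitioning [2]).** The input is a set $\mathbb D$ of DAGs and positive integers $K$ and $\eta$. Call a group $\mathcal D$ *admissible* if

$$
a(G(\mathcal D))\le\eta,\qquad |\mathcal D|\le K,\qquad G(\mathcal D)\text{ is weakly connected}.
$$

Partition $\mathbb D$ into as few admissible groups as possible.

**Theorem 1.** *Problem 1 is NP-hard. This holds even for deciding whether three groups suffice when $\eta=1$.*

*Proof.* We reduce from 3-Coloring, which is NP-complete [6]: given a simple undirected graph $H=(U,E)$, can $U$ be partitioned into at most three independent sets?

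Take a new node $z$. For each $u\in U$, let $D_u$ be the star with an arc from $u$ to $z$ and an arc from $u$ to each neighbor of $u$ in $H$. These stars are DAGs, they are built in polynomial time, and they are distinct because $u$ is the only source of $D_u$. Set $\mathbb D=\{D_u:u\in U\}$, $K=|U|$ and $\eta=1$.

For nonempty $S\subseteq U$, let $G_S$ be the union of the group $\{D_u:u\in S\}$. The group has at most $K$ members, and $G_S$ is weakly connected because every star contains $z$. It remains to check the agony.

- If $S$ is independent, every arc of $G_S$ starts in $S$ and ends outside $S$. Giving rank 0 to $S$ and rank 1 to all other nodes shows that $a(G_S)=0$.
- If $S$ contains adjacent vertices $u$ and $v$, then $G_S$ contains both $(u,v)$ and $(v,u)$. Under any ranking $r$, these two arcs together cost at least
$$
\bigl(r(u)-r(v)+1\bigr)+\bigl(r(v)-r(u)+1\bigr)=2>\eta .
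$$

So the group is admissible exactly when $S$ is independent. Hence $\mathbb D$ splits into at most $q$ admissible groups if and only if $H$ is $q$-colorable. Take $q=3$. ∎

**The stars are traces.** Problem 1 allows arbitrary DAGs, but our instances also fit the data model of Section 3. Use $G_U$ as the social graph. For each $u\in U$, let one item be observed at $u$ at time 1, and at $z$ and the neighbors of $u$ at time 2. Its trace is exactly $D_u$.

**On the original reduction.** The construction in the arXiv version of [2] needs a repair, which the proof above makes unnecessary. In the notation of that paper, the DAG of element $e_i$ omits the node $v_{ji}$ of the $j$-th cycle, together with its arcs. For the universe $\{e_1,e_2\}$, no DAG therefore contains an arc $(v_{j1},v_{j2})$. With the sets $\{e_1\}$ and $\{e_2\}$, the union of the two DAGs has agony 0, although the argument needs it to exceed $\eta$. With the single set $\{e_1,e_2\}$, the node $v_{11}$ is isolated in the union, so a yes-instance is sent to a no-instance.

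## 5 Consequences for Algorithms

The two results below go beyond the theorem of [2]. In both we also allow $\eta=0$, a value used in the experiments of that paper.

**Approximation.** The reduction preserves the optimum, and taking copies makes it work for any threshold.

**Theorem 2.** *For every fixed integer $\eta\ge0$ and every $\varepsilon\in(0,1)$, approximating Problem 1 within a factor $|\mathbb D|^{1-\varepsilon}$ is NP-hard.*

*Proof.* Take $\eta+1$ copies of the construction in Theorem 1, disjoint except that they share $z$. Let $D_u$ now be the union of the $\eta+1$ copies of the star of $u$. It is weakly connected through $z$, and it is acyclic because all its arcs go from copies of $u$ to other nodes. Keep $K=|U|$.

If $S$ is independent, giving rank 0 to all copies of its vertices and rank 1 to the rest yields agony 0. Otherwise each copy contains a pair of opposite arcs, so the agony is at least $2(\eta+1)>\eta$. The optimum is therefore the chromatic number of $H$, and $|\mathbb D|=|U|$. Zuckerman [11] proves that approximating the chromatic number of an $n$-vertex graph within $n^{1-\varepsilon}$ is NP-hard. ∎

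These instances have $K=|\mathbb D|$. Unless P = NP, no polynomial-time algorithm therefore achieves ratio $O(\log K)$ when $K$ is part of the input. This does not contradict the logarithmic ratios stated in [2], since neither algorithm there is shown to run in polynomial time.

**Bounded groups.** Fixing the size bound does not make the exact problem tractable either.

**Theorem 3.** *Problem 1 is NP-hard for all fixed integers $K\ge3$ and $\eta\ge0$.*

*Proof.* It is NP-complete to decide whether the vertices of a graph $F$ of order $3q$ can be partitioned into $q$ triangles [5, problem GT11]. Let $H$ be the disjoint union of the complement of $F$ and $K-3$ cliques of order $q$. Build the DAGs of Theorem 2 from $H$, and use the given $K$. The admissible groups correspond to the nonempty independent sets of $H$ of size at most $K$.

Since $H$ has $Kq$ vertices, a partition into at most $q$ such sets has exactly $q$ parts, each of size $K$. Each part contains exactly one vertex of every added clique, and its other three vertices form a triangle of $F$. Conversely, a partition of $F$ into triangles extends to such a partition of $H$: distribute the vertices of each added clique one per triangle. ∎

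## 6 Conclusions

Agony-bounded Partitioning contains graph coloring as a special case, with one star for each vertex. Its NP-hardness follows from two facts: arcs directed across a cut have no agony, and two opposite arcs have agony at least 2. Because the correspondence preserves the number of groups, the hardness of approximate coloring carries over as well.
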